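# The constrained MIN PFS problem: two subsystems versus $2^{n^c}$ under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

*We study the problem of partitioning $p$ linear inequalities in $n$ unknowns into a minimum number of feasible subsystems, when every subsystem must also respect a common set of mandatory inequalities. Without mandatory inequalities two subsystems always suffice. With them, the problem includes bounded-error fitting of convex piecewise linear models and separation of two point sets by a polyhedron with few facets. Under a weak form of the Exponential Time Hypothesis we prove that, for some $c>0$, no algorithm running in time polynomial in the input length and in $2^{n^c}$ always finds fewer than $2^{n^c}$ subsystems, even when two suffice. The published gaps that we know of for optimum two are smaller than $n$. On the other hand, a randomized greedy algorithm finds $2^{O(\sqrt n\log n)}\log(2p)$ subsystems whenever two suffice, in expected time $2^{O(\sqrt n\log n)}$ times a polynomial. Under the randomized form of the hypothesis, it follows that an intersection of two halfspaces cannot be learned to error $\varepsilon$ in time $2^{n^c}\mathrm{poly}(1/\varepsilon)$ if the output must be an intersection of halfspaces. This holds even with an inverse polynomial margin.*

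## 1 Introduction

A piecewise linear model is useful only if it has few pieces. Amaldi and Mattavelli [4] turned this requirement into a combinatorial problem, MIN PFS, which asks for a partition of a linear system into as few feasible subsystems as possible. For equations they proved that telling two subsystems from three is NP-hard. For inequalities they noted that the problem is trivial, because two subsystems are always enough.

The inequality case becomes interesting as soon as the pieces must share some requirement. Suppose, for example, that the model has to be convex, so that it is the maximum of its pieces. Then every piece must stay below every upper error bound, while each lower error bound has to be reached by just one piece. Some inequalities are thus mandatory and the others may be distributed among the pieces. The same structure appears when a set of points has to be separated from another one by a polyhedron with few facets, which is the training problem for a layer of threshold units followed by an AND gate.

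Deciding whether two halfspaces suffice for such a separation is NP-complete [6, 16]. Alekhnovich et al. [1] showed that the problem remains hard if any constant number of halfspaces is allowed. Khot and Saket [13] extended this to weak learning with any function of a constant number of halfspaces. Reductions from colouring give more: a gap of $2^{(\log n)^\alpha}$, for some $\alpha>0$, follows from [14] unless NP has quasi-polynomial algorithms, and a gap of $p^{1-o(1)}$ is known when the optimum is allowed to grow [11]. These reductions use one coordinate per vertex and one halfspace per colour. They can never force more than $n$ halfspaces.

Algorithms are far from these bounds. Alman, Patel and Servedio [2] learn an intersection of two halfspaces in time $2^{\tilde O(\sqrt n)}$; see also [21]. With an inverse polynomial margin, Patel and Vempala [19] reach the same bound, for constant error, with an intersection of halfspaces as output. Under that margin condition quasi-polynomial time is enough if the output may be a polynomial threshold function [15]. Cryptographic lower bounds such as [20] apply to every kind of output, but need a growing number of halfspaces in the target. It is therefore natural to ask how many pieces are really needed when the data can be explained with two. Do polynomially or quasi-polynomially many suffice?

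We show that they do not, under a weak form of the Exponential Time Hypothesis. In Section 2 we define the problem. In Section 3 we prove our main result, a gap of $2$ versus $2^{n^c}$ for some $c>0$. The same construction shows that, unless NP = RP, polynomial-time algorithms cannot do essentially better than using one subsystem per inequality. In Section 4 we adapt an idea of [2] to obtain a greedy algorithm which finds $2^{O(\sqrt n\log n)}\log(2p)$ subsystems in subexponential time whenever two suffice. Section 5 gives the consequences for convex models and for learning. Section 6 lists what remains open.

## 2 From the constrained MIN PFS problem to convex piecewise linear models

We borrow the distinction between mandatory and optional relations from the constrained maximum feasible subsystem problem of Amaldi and Kann [3].

> C MIN PFS: Given a system $Dx\le d$ of mandatory inequalities and a system $Ax\ge b$ of $p$ optional inequalities, both rational and in $n$ unknowns, partition the optional inequalities into a minimum number of feasible subsystems.

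A vector is *admissible* if it satisfies all mandatory inequalities. A set of optional inequalities is *feasible* if some admissible vector satisfies all of them. Repeated inequalities are allowed. The optimum is infinite if no partition exists. All halfspaces below are closed.

Consider data points $y^k$ with responses $b_k$ and a tolerance $\varepsilon$. A convex model $f=\max_j f_j$ with affine pieces $f_j$ satisfies $|f(y^k)-b_k|\le\varepsilon$ for all $k$ if and only if

$$f_j(y^k)\le b_k+\varepsilon\ \text{ for all } j,k,\qquad\quad \max_j f_j(y^k)\ge b_k-\varepsilon\ \text{ for all } k. \tag{1}$$

Minimizing the number of pieces is an instance of C MIN PFS whose unknowns are the coefficients of one piece. In each of the pairs of complementary inequalities used in [4], one member has become mandatory and the other optional.

Similarly, suppose that we want a polyhedron with few facets that contains a finite set of *positive* points and none of a finite set of *negative* points. The unknowns $(w,w_0)$ describe one halfspace. Each positive point $y$ gives the mandatory inequality $w\cdot y\le w_0$, and each negative point gives the optional inequality $w\cdot y\ge w_0+1$.

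For a feasible set $S$, let $x(S)$ be the admissible solution of $S$ with least Euclidean norm. It can be computed in polynomial time. We use the following standard fact twice.

**Lemma 1** *Every feasible set $S$ has a subset $B$ with $|B|\le n$ and $x(B)=x(S)$.*

PROOF By the optimality conditions, $x(S)$ is a nonnegative combination of the inward normals of tight inequalities. By Carathéodory's theorem at most $n$ of them are needed. Let $B$ consist of the optional ones among these. The same multipliers show that $x(S)$ is optimal for $B$. ∎

## 3 Worst-case complexity of C MIN PFS

The size $N$ of a 3-CNF formula is its number of variables plus its number of clauses. Throughout, $N$ is sufficiently large. We use the following assumption.

> HYPOTHESIS H: For some $\gamma\in(0,1)$, 3-SAT cannot be solved in time $2^{O(N^\gamma)}$.

The Exponential Time Hypothesis implies H with any $\gamma<1$ [12]. *Randomized H* is the same statement for bounded-error randomized algorithms.

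**Theorem 1** *For every $\gamma\in(0,1)$ there are a constant $c>0$ and two deterministic reductions with the following properties. Each runs in time $2^{O(N^\gamma)}$. Each maps a formula $\varphi$ of size $N$ to an integer $t\le N^\gamma$ and an instance of* C MIN PFS *in $n\ge N$ unknowns, with integer coefficients of absolute value $n^{O(1)}$, such that:*

- *if $\varphi$ is satisfiable, the optimum is at most $2$;*
- *otherwise, every feasible subsystem contains at most a fraction $2^{-t}$ of the optional inequalities.*

*In reduction* (a), *$t\ge n^c$ and there are at most $2^{\sqrt t}$ mandatory inequalities. In reduction* (b), *$t\ge 2^{c\sqrt{\log n}}$ and there are at most $n^2$ mandatory inequalities.*

**Corollary 1** *Assume H. For some $c>0$, no deterministic algorithm running in time polynomial in the input length and in $2^{n^c}$ partitions every instance of optimum at most $2$ into fewer than $2^{n^c}$ feasible subsystems. Under randomized H the same holds for randomized algorithms.*

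PROOF Apply reduction (a), run the algorithm for the allotted time, and check its output by linear programming. This decides $\varphi$ in time $2^{O(N^\gamma)}$. ∎

For instances of polynomial size a weaker assumption is enough.

**Theorem 2** *Let $\varepsilon>0$. Unless* NP = RP, *no randomized polynomial-time algorithm partitions every instance with $s$ inequalities in total and optimum at most $2$ into fewer than $s^{1-\varepsilon}$ feasible subsystems.*

The idea is as follows. Let $L$ be a sum of $M$ random signs and let $R=\lceil\sqrt M\rceil$. The cubic

$$F(L)=L(L-R)^2+RM \tag{2}$$

is positive for all $L\ge0$, so at least one of $F(L)$ and $F(-L)$ is always positive. Yet both have the negative mean $-RM$. A satisfying assignment will select the $M$ signs out of a long sign vector. The two values then become linear functions of a tensor power of the assignment, and they yield the two subsystems. If $\varphi$ is unsatisfiable, the mandatory inequalities force every admissible vector to be spread over many coordinates. The same linear functions then stay close to their negative mean, except with exponentially small probability.

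### 3.1 A cone of spread vectors

A *label cover* instance consists of a biregular bipartite multigraph $(U,V,E)$, alphabets $\Gamma$ and $\Sigma$, and a partial map $\pi_e:\Gamma\to\Sigma$ for each edge. A labelling gives labels in $\Gamma$ to $U$ and labels in $\Sigma$ to $V$. It satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. We need the following consequence of the main theorem of Moshkovitz and Raz [17].

**Fact 1** *There is $\gamma_1>0$ such that, given a formula $\varphi$ of size $N$ and $\delta\in[N^{-\gamma_1},1/2]$, one can construct a label cover instance with $|E|\le N^{O(1)}$, $|\Sigma|\le\delta^{-O(1)}$ and $\log|\Gamma|\le\delta^{-O(1)}$, in time polynomial in $N$ and $|\Gamma|$. If $\varphi$ is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most a fraction $\delta$ of them.*

We also need the Chernoff bound for walks in a constant-degree expander [10].

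**Fact 2** *There is $c_0>0$ such that, for every finite set $\Omega$ and every $\ell$, one can construct a multiset of $|\Omega|\,2^{O(\ell)}$ tuples in $\Omega^\ell$, in time polynomial in that number, with two properties. Each entry of a random tuple is uniform in $\Omega$. For every $S\subseteq\Omega$ and $\delta\in(0,1)$, a random tuple has more than $(|S|/|\Omega|+\delta)\ell$ entries in $S$ with probability at most $2e^{-c_0\delta^2\ell}$.*

**Lemma 2** *There are $\gamma_0>0$ and an integer $C\ge1$ with the following property. Given $\varphi$ and an integer $h$ with $2\le h\le N^{\gamma_0}$, one can construct in time $N^C2^{h^C}$ an integer $m$ and a system of homogeneous linear inequalities in $\nu$ unknowns, where $N\le m\le\nu\le N^C$. The coefficients are integers of absolute value at most $N^C$, and the all-ones vector satisfies every inequality strictly. The solution set is a cone $K\subseteq\mathbf R_+^\nu$ such that:*

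1. *if $\varphi$ is satisfiable, $K$ contains a $0/1$ vector with exactly $m$ ones;*
2. *otherwise $\|x\|_2^2\le\|x\|_1^2/(hm)$ for every $x\in K$.*

PROOF Let $\gamma_0=\gamma_1/2$ and apply Fact 1 with $\delta=1/(10h)$. By taking disjoint copies of the graph and adding unused labels, we may assume that $m=|V|\ge N$ and $|\Sigma|\ge1/\delta$. Choose a multiple $\ell\le\delta^{-O(1)}$ of $1/\delta$ with $2|\Gamma|e^{-c_0\delta^2\ell}\le\delta$. For each $u\in U$, let $\mathcal W_u$ be the multiset of $\ell$-tuples of edges at $u$ given by Fact 2. Write $v_e$ for the endpoint of $e$ in $V$.

The unknowns are $x(v,\sigma)$ for $v\in V$ and $\sigma\in\Sigma$. Put $\lambda(x)=\frac1m\sum_{v,\sigma}x(v,\sigma)$. The first inequalities are

$$x(v,\sigma)\ge0,\qquad\quad \sum_{\sigma}x(v,\sigma)\le2\lambda(x). \tag{3}$$

Next, for each $u$, each $(e_1,\dots,e_\ell)\in\mathcal W_u$ and each $(\sigma_1,\dots,\sigma_\ell)\in\Sigma^\ell$, we include

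$$\sum_{i=1}^{\ell}x(v_{e_i},\sigma_i)\le(\mathrm{agr}+2\delta\ell)\,\lambda(x),\qquad \mathrm{agr}=\max_{\alpha\in\Gamma}\,\bigl|\{i:\pi_{e_i}(\alpha)=\sigma_i\}\bigr|. \tag{4}$$

After multiplication by $m$ all coefficients are integers. The bounds on size and time hold for a suitable $C$. The all-ones vector has $\lambda=|\Sigma|\ge1/\delta$, so it satisfies (3) and (4) strictly.

Suppose that a labelling satisfies all edges, and let $x$ be the indicator vector of its labels on $V$. Then $x$ has $m$ ones, $\lambda(x)=1$, and (3) holds. The left side of (4) counts the indices $i$ for which $\pi_{e_i}$ maps the label of $u$ to $\sigma_i$. It is therefore at most $\mathrm{agr}$.

Now let $\varphi$ be unsatisfiable and let $x\in K$ be nonzero, scaled so that $\lambda(x)=1$. Choose $\sigma(v)$ maximizing $x(v,\cdot)$, and let $\mu(v)$ be the maximum. Let $\mathrm{val}_u$ be the largest fraction of the edges at $u$ that one label of $u$ satisfies together with the labels $\sigma(v)$. The average of $\mathrm{val}_u$ is at most $\delta$.

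We average (4), with $\sigma_i=\sigma(v_{e_i})$, over a uniform $u$ and a uniform tuple in $\mathcal W_u$. By biregularity the left side has mean $\frac{\ell}{m}\sum_v\mu(v)$. For fixed $u$, Fact 2 and a union bound over $\Gamma$ give $\mathrm{agr}\le(\mathrm{val}_u+\delta)\ell$ with probability at least $1-\delta$. Since always $\mathrm{agr}\le\ell$, the overall mean of $\mathrm{agr}$ is at most $3\delta\ell$. Hence $\sum_v\mu(v)\le5\delta m$. By (3),

$$\|x\|_2^2\le\sum_v\mu(v)\sum_\sigma x(v,\sigma)\le10\delta m=\frac mh .$$

As $\|x\|_1=m$, this proves the second claim. ∎

### 3.2 The mandatory inequalities

Let $I$ be the index set of the $\nu$ unknowns in Lemma 2. A *fibre* of an array in $\mathbf R^{I^k}$ is the vector obtained by fixing all indices but one. Let $K_k$ be the cone of arrays all of whose fibres belong to $K$. It is described by at most $k\nu^{k-1}N^C2^{h^C}$ inequalities, and the all-ones array satisfies each of them strictly. Product constructions of this kind are a known way of amplifying gaps in quadratic programming and norm maximization [5, 7].

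**Lemma 3** *Summing over the last index maps $K_k$ into $K_{k-1}$. If $\varphi$ is unsatisfiable, every $X\in K_k$ satisfies $\|X\|_2^2\le(hm)^{-k}\|X\|_1^2$.*

PROOF Let $X'$ be the result of the summation. Its fibres are sums of fibres of $X$, so they lie in the convex cone $K$. If $\varphi$ is unsatisfiable, apply Lemma 2 to each fibre of $X$ in the last direction. This gives $\|X\|_2^2\le\|X'\|_2^2/(hm)$. Since $\|X'\|_1=\|X\|_1$, the bound follows by induction. ∎

Fix an integer $r$ with $h^r\ge200$. Set

$$J=I^r,\qquad M=m^r,\qquad R=\lceil\sqrt M\rceil .$$

Let $q$ be the largest even integer not exceeding $h^r/100$, and let $t=q-1$.

The unknowns of our instance are two arrays $X,X'\in\mathbf R^{J^3}$, so that $n=2\nu^{3r}$. The mandatory inequalities state that $X$ and $X'$ both belong to $K_{3r}$. Their number is at most

$$3rn\,N^C2^{h^C}. \tag{5}$$

### 3.3 The optional inequalities

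For $g\in\{-1,1\}^J$, define $a_g\in\mathbf Z^{J^3}$ by

$$a_g(i,j,k)=M^2\,[i,j,k\text{ distinct}]\,g_ig_jg_k-2RM\,[i\ne j]\,g_ig_j+(R^2+3M-2)\,g_i-R, \tag{6}$$

where a bracket is $1$ if its condition holds and $0$ otherwise. The entries are $O(M^2)=O(n)$ in absolute value. The optional inequality associated with $g$ is

$$a_g\cdot X+a_{-g}\cdot X'\ge1. \tag{7}$$

**Lemma 4** *If $\varphi$ is satisfiable, there are two admissible $0/1$ vectors such that, for every $g$, at least one of them satisfies* (7).

PROOF Let $\xi\in K$ be a $0/1$ vector with $m$ ones. Then $Z=\xi^{\otimes r}\in\{0,1\}^J$ has $M$ ones. The array $T=Z^{\otimes3}$ belongs to $K_{3r}$, since each of its fibres is $\xi$ or $0$. Put $L=\sum_iZ_ig_i$. Then

$$\sum_{i\ne j}Z_iZ_j\,g_ig_j=L^2-M,\qquad\sum_{i,j,k\text{ distinct}}Z_iZ_jZ_k\,g_ig_jg_k=L^3-(3M-2)L .$$

Substituting in (6), and using $\sum_iZ_i=M$ for each free index, we obtain

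$$a_g\cdot T=M^2\bigl(L^3-2RL^2+R^2L+RM\bigr)=M^2F(L).$$

Likewise $a_{-g}\cdot T=M^2F(-L)$. Thus $(T,0)$ satisfies (7) if $L\ge0$, and $(0,T)$ satisfies it if $L\le0$. ∎

**Lemma 5** *Let $\varphi$ be unsatisfiable, and let the entries of $g$ be uniform and $3q$-wise independent. For every admissible $(X,X')$, the left side of* (7) *is positive with probability at most $2^{-t}$.*

PROOF We show that $\Pr[a_g\cdot X>0]\le2^{-q}$ for every $X\in K_{3r}$. The same bound then holds for $a_{-g}\cdot X'$, and the lemma follows by a union bound.

The case $X=0$ is trivial. Otherwise scale $X$ so that $\|X\|_1=M^3$, and put

$$Y_{ij}=\sum_kX_{ijk},\qquad y_i=\sum_jY_{ij},\qquad\theta=h^{-r/2}.$$

Lemma 3 gives $Y\in K_{2r}$ and $y\in K_r$, and hence

$$\|X\|_2\le\theta^3M^{3/2},\qquad\|Y\|_2\le\theta^2M^2,\qquad\|y\|_2\le\theta M^{5/2}. \tag{8}$$

By (6), $a_g\cdot X=f_3(g)+f_2(g)+f_1(g)-RM^3$, where

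$$f_3=M^2\!\!\sum_{i,j,k\text{ distinct}}\!\!X_{ijk}\,g_ig_jg_k,\qquad f_2=-2RM\sum_{i\ne j}Y_{ij}\,g_ig_j,\qquad f_1=(R^2+3M-2)\sum_iy_ig_i .$$

Each $f_k$ is multilinear and homogeneous of degree $k$.

Assume first that the entries of $g$ are fully independent. A monomial of degree $k$ arises from $k!$ ordered tuples. Also $R^2+3M\le4R\sqrt M$, because $\sqrt M\le R\le2\sqrt M$. The Cauchy–Schwarz inequality and (8) therefore give

$$\|f_3\|_{L^2}\le\sqrt6\,\theta^3RM^3,\qquad\|f_2\|_{L^2}\le2\sqrt2\,\theta^2RM^3,\qquad\|f_1\|_{L^2}\le4\,\theta RM^3 .$$

The hypercontractive inequality [18, Theorem 9.21] states that $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for every polynomial $f$ of degree at most $k$ in independent uniform signs and every $q\ge2$. Since $\sqrt q\,\theta\le1/10$, we get

$$\|f_1+f_2+f_3\|_{L^q}\le\Bigl(\frac4{10}+\frac{2\sqrt2}{100}+\frac{\sqrt6}{1000}\Bigr)RM^3\le\frac12RM^3 .$$

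As $q$ is even, the $q$th moment is the expectation of a polynomial of degree at most $3q$. The estimate thus remains valid under $3q$-wise independence. Finally, $a_g\cdot X>0$ requires $f_1+f_2+f_3>RM^3$. By Markov's inequality this has probability at most $2^{-q}$. ∎

### 3.4 Choice of the parameters

PROOF OF THEOREM 1 Embed $J$ in a field of characteristic two with fewer than $2|J|$ elements. Evaluate every polynomial of degree less than $3q$ on $J$, and turn one fixed bit of each value into a sign. This gives a $3q$-wise independent family of at most $(2\nu^r)^{3q}$ vectors $g$. We include inequality (7) for each of them. Lemmas 4 and 5 give the two required alternatives, so it remains to choose $h$ and $r$.

(a) Take $r=3C$, $\beta=\min\{\gamma_0,\gamma/(2r)\}$ and $h=\lfloor N^\beta\rfloor$. Then $t=\Theta(N^{\beta r})$ and $n\le2N^{3rC}$, so $t\ge n^c$ for $c\le\beta/(4C)$. By (5) the number of mandatory inequalities is at most $N^{O(1)}2^{h^C}$. This is at most $2^{\sqrt t}$, because $\sqrt t=\Theta(h^{3C/2})$.

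(b) Take $h=2$ and $r=\lfloor(\gamma/2)\log_2N\rfloor$. Then $t=\Theta(N^{\gamma/2})$ and $\log n=O(\log^2N)$, so $t\ge2^{c\sqrt{\log n}}$ for small enough $c$. Since $n\ge N^{3r}$, the quantity (5) is at most $n^2$.

In both cases $t=O(N^{\gamma/2})$, and there are $2^{O(N^{\gamma/2}\log^2N)}$ optional inequalities. The construction takes time $2^{O(N^\gamma)}$. ∎

PROOF OF THEOREM 2 We may assume $\varepsilon<1$. Take $h=\lfloor(\log_2N)^{1/C}\rfloor$ and $r=C+1$. Then $n$ and the number of mandatory inequalities are at most some $n_0=N^{O(1)}$, while $t/\log N\to\infty$. Let $p=\lceil n_0^{2/\varepsilon}\rceil$, so that $2^{-t}\le p^{-3}$. Include (7) for $p$ independent uniform vectors $g$. This takes polynomial time. If $\varphi$ is satisfiable, the optimum is at most $2$.

Let $\varphi$ be unsatisfiable, and suppose that some $2n$ of the sampled inequalities form a feasible set. By Lemma 1 there is a feasible set $B$ of at most $n$ of them such that $x(B)$ satisfies $n$ others. For a fixed set of indices $B$, the other inequalities are independent of $x(B)$. By Lemma 5, this event has probability at most

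$$(p+1)^n\,p^n\,p^{-3n}\le(2/p)^n .$$

Outside this event, every partition has more than $p/(2n)$ parts. The total number $s$ of inequalities satisfies $p\le s\le2p$, so $p/(2n)\ge s/(4n_0)\ge s^{1-\varepsilon}$. An algorithm as in the statement would put 3-SAT in BPP, which implies NP = RP. ∎

## 4 A greedy algorithm

Amaldi and Mattavelli [4] build a partition by repeatedly extracting a large feasible subsystem. By Theorem 1, under H one cannot hope to extract more than an exponentially small fraction at each step. We now show that a fraction $2^{-O(\sqrt n\log n)}$ can be reached when the optimum is at most two. No margin is assumed.

The device of isolating a nearly pure part of the data with a random cap, after a Forster transform, is due to Alman, Patel and Servedio [2]. We combine it with Clarkson's sampling argument [8], which lets us respect the mandatory inequalities exactly. We count real arithmetic operations and Gaussian draws at unit cost.

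**Theorem 3** *There is a randomized algorithm which partitions every instance of optimum at most $2$ into at most $2^{O(\sqrt n\log n)}\log(2p)$ feasible subsystems. Its expected running time is $2^{O(\sqrt n\log n)}$ times a polynomial in the input length.*

We use the algorithmic Forster transform of [9], in the form stated in [2, Theorem 8].

**Fact 3** *Given a finite multiset of nonzero vectors in $\mathbf R^{n'}$, a randomized polynomial-time algorithm finds, with high probability, a nonzero subspace $W$ and an invertible linear map $\Phi:W\to W$ as follows. At least a fraction $1/n'$ of the vectors lie in $W$. Their normalized images $u=\Phi a/\|\Phi a\|_2$ satisfy $\mathrm E\,(w\cdot u)^2\ge1/(2n')$ for every unit vector $w\in W$.*

Put $n'=n+1$ and $\beta^2=4\sqrt{n'}\ln(128n'^2)$. Let $\psi$ be the probability that a standard normal variable is at least $\beta$. Then $\psi=2^{-O(\sqrt n\log n)}$. We represent the inequality $a^k\cdot x\ge b_k$ by the vector $(a^k,-b_k)$, and we discard zero vectors, which are always satisfied.

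**Algorithm 1** (one trial on the $p$ remaining inequalities)

1. Apply Fact 3. Let $S$ be the set of inequalities whose vectors lie in $W$, and let $u_k$, $k\in S$, be their normalized images. If $S$ is feasible, return $S$.
2. Draw a standard Gaussian vector $z\in W$, and set $Q=\{k\in S:z\cdot u_k\ge\beta\}$.
3. If $Q$ is nonempty, draw $4n'$ of its elements uniformly and independently. If they form a feasible set $S_0$, return all remaining inequalities satisfied by $x(S_0)$.

PROOF OF THEOREM 3 We show that a trial returns at least $p\psi/(2n')$ inequalities with probability $2^{-O(\sqrt n\log n)}$. We then repeat trials until this happens, remove the returned subsystem, and continue. The number of subsystems is at most $1+(2n'/\psi)\ln p$, which proves the theorem.

Assume that the Forster transform succeeds, so that $|S|\ge p/n'$. If $S$ is feasible we are done. Otherwise let $x^1,x^2$ be admissible vectors that together satisfy all optional inequalities. There is $w\in W$ such that $w\cdot u_k$ has the sign of $a^k\cdot x^1-b_k$ for each $k\in S$. It is nonzero because $S$ is infeasible, and we normalize it.

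By Fact 3, at least $|S|/(4n')$ indices have $|w\cdot u_k|\ge1/(2\sqrt{n'})$. After replacing $w$ by $-w$ if necessary, at least $|S|/(8n')$ indices have $w\cdot u_k\ge1/(2\sqrt{n'})$. The set $G=\{k\in S:w\cdot u_k>0\}$ is feasible: it is satisfied by $x^1$ if we kept the sign of $w$, and by $x^2$ if we changed it.

Suppose for a moment that $z$ has mean $\beta w$ instead of $0$. An index outside $G$ enters $Q$ with probability at most $\psi$. Put $\Delta=\beta/(2\sqrt{n'})$. By comparing Gaussian densities, an index with $w\cdot u_k\ge1/(2\sqrt{n'})$ enters $Q$ with probability at least

$$e^{\beta\Delta-\Delta^2/2}\,\psi\ \ge\ e^{\beta^2/(4\sqrt{n'})}\,\psi\ =\ 128n'^2\psi .$$

Hence the variable $|Q\cap G|-8n'|Q\setminus G|$ has mean at least $8n'\psi|S|$. It never exceeds $|S|$, so the event

$$|Q\cap G|-8n'|Q\setminus G|\ge\psi|S| \tag{9}$$

has probability at least $\psi$. The density of the shifted Gaussian with respect to the standard one has second moment $e^{\beta^2}$. By the Cauchy–Schwarz inequality, (9) has probability at least $\psi^2e^{-\beta^2}$ for the vector $z$ actually drawn.

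Given (9), all $4n'$ draws fall in $G$ with probability at least $1/2$. Conditionally on this, they are independent and uniform in $Q\cap G$. Imagine one further such draw. By Lemma 1, at most $n$ of the $4n'+1$ draws have the property that deleting them changes the least-norm solution. By symmetry, $x(S_0)$ violates the further draw with probability at most $n/(4n'+1)<1/4$. By Markov's inequality, with probability at least $1/2$ it satisfies at least half of $Q\cap G$. That is at least $\psi|S|/2\ge p\psi/(2n')$ inequalities. ∎

Thus consider algorithms allowed time $2^{n^\alpha}$ times a polynomial, and $2^{n^\alpha}\log(2p)$ subsystems, on instances of optimum two. Such algorithms exist, for large $n$, whenever $\alpha>1/2$. Under randomized H they do not exist for small $\alpha>0$, since $\log p\le n^{O(1)}$ in Theorem 1.

## 5 Two applications in model estimation and learning

By Section 2, Theorem 3 applies to convex fitting and to polyhedral separation. We now transfer the lower bound. The only difficulty is that the pieces may have constant terms.

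Take an instance produced by either reduction of Theorem 1. Write its mandatory inequalities as $c^i\cdot x\le0$ and its optional ones as $a^k\cdot x\ge1$. Let $\Lambda=\max_k\|a^k\|_1$. The positive points are the origin and the points $\Lambda c^i$; call this set $P$. The negative points are the $a^k$, counted with multiplicity. All coordinates are integers of absolute value $n^{O(1)}$.

**Lemma 6** *If $\varphi$ is satisfiable, there are $x^1,x^2\in\{0,1\}^n$ such that $\max\{x^1\cdot y,\,x^2\cdot y\}$ is at most $0$ at every positive point $y$ and at least $1$ at every negative point. Otherwise every halfspace containing $P$ excludes at most a fraction $2^{-t}$ of the negative points.*

PROOF The first claim is Lemma 4. For the second, let $\{y:w\cdot y\le w_0\}$ contain $P$. Then $w_0\ge0$ and $w\cdot c^i\le w_0/\Lambda$ for all $i$. The all-ones vector $\mathbf 1$ satisfies the mandatory inequalities strictly, so $c^i\cdot\mathbf 1\le-1$ by integrality. Hence $x=w+(w_0/\Lambda)\mathbf 1$ is admissible. If the halfspace excludes $a^k$, then

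$$a^k\cdot x>w_0-\frac{w_0}{\Lambda}\|a^k\|_1\ge0 .$$

By Lemma 5 this holds for at most a fraction $2^{-t}$ of the indices $k$. ∎

### 5.1 Convex piecewise linear models

**Corollary 2** *Assume H. For some $c>0$, no deterministic algorithm running in time polynomial in the input length and in $2^{n^c}$ solves the following task. The input consists of data in $\mathbf R^n$ and a tolerance $\varepsilon$ such that some maximum of two linear functions fits every data point within $\varepsilon$. The output is a maximum of fewer than $2^{n^c}$ affine functions that does the same.*

PROOF Use reduction (a). Let $B$ be the largest $\ell_1$ norm of a positive or negative point, and let $\varepsilon=B/2$. Give the positive points the response $-B/2$ and the negative points the response $1+B/2$. A model fits if and only if it takes values in $[-B,0]$ at the positive points and in $[1,B+1]$ at the negative points.

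If $\varphi$ is satisfiable, the model in Lemma 6 fits. Otherwise, each piece of a fitting model is at most $0$ on $P$. By Lemma 6 it is positive on at most a fraction $2^{-t}$ of the negative points. At least $2^t\ge2^{n^c}$ pieces are then needed. ∎

### 5.2 Learning an intersection of two halfspaces

A *polyhedral learner* receives $\varepsilon>0$ and independent examples from an unknown distribution on $\mathbf R^n$, labelled by an intersection of two halfspaces. With probability at least $2/3$ it must output a list of halfspaces whose intersection has error at most $\varepsilon$. The list may be as long as the running time permits.

**Corollary 3** *Assume randomized H. For some $c>0$:*

1. *no polyhedral learner runs in time $2^{n^c}\mathrm{poly}(1/\varepsilon)$;*
2. *no polyhedral learner achieves error $n^{-3}$ in time $2^{2^{c\sqrt{\log n}}}$.*

*Both statements hold even if all examples have integer coordinates of absolute value $n^{O(1)}$ and lie at distance at least $1/(2\sqrt n)$ from both target hyperplanes.*

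PROOF Draw a uniform positive point with probability $1/2$, and a uniform negative point otherwise. If $\varphi$ is satisfiable, the labels are given by the two halfspaces $x^i\cdot y\le1/2$ of Lemma 6. Since $x^i\cdot y$ is an integer and $\|x^i\|_2\le\sqrt n$, the distance condition holds.

A polyhedron with error at most $1/(4|P|)$ contains $P$ and excludes at least half of the negative points. If $\varphi$ is unsatisfiable, it needs at least $2^{t-1}$ halfspaces, by Lemma 6.

Let $c$ be half the constant of Theorem 1. For the first statement use reduction (a) with $\varepsilon=1/(4|P|)$. The learner's time bound is then $2^{O(\sqrt t)}<2^{t-1}$. For the second use reduction (b), where $n^{-3}\le1/(4|P|)$ and the time bound is again $2^{O(\sqrt t)}$.

In either case, run the learner for the allotted time and compute the error of its output. The required error is reached with probability at least $2/3$ if $\varphi$ is satisfiable, and never otherwise. This decides 3-SAT in randomized time $2^{O(N^\gamma)}$. ∎

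On such distributions the algorithm of Klivans and Servedio [15] runs in time $n^{O(\log n)}\mathrm{poly}(1/\varepsilon)$. Under randomized H, requiring a polyhedron as output therefore raises the cost of learning two halfspaces from quasi-polynomial to $2^{n^{\Omega(1)}}$.

## 6 Concluding remarks

Mandatory constraints turn the trivial inequality case of MIN PFS into a problem with a stretched exponential gap. When two subsystems suffice, the number that can be found in comparable time lies between $2^{n^c}$, under Hypothesis H or its randomized form, and $2^{O(\sqrt n\log n)}\log(2p)$.

Several questions remain. First, our constant $c$ is small, since it inherits the exponents in Fact 1, and we do not know whether it can approach $1/2$. Second, the first part of Corollary 3 uses an exponentially small error, and the second part an inverse polynomial one. We prove nothing for constant error, nor for arbitrary functions of the output halfspaces. The result of [13], which covers both for a constant number of halfspaces, is thus not implied by ours. Finally, our construction relies on the fact that an inequality may be satisfied with a large slack. It does not give an exponential gap for systems of equations.
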